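\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\newcommand{\G}{{\mathcal G}}
\newcommand{\X}{{\mathfrak X}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\pa}{pa}

\title{A Short Completeness Proof For The Extended ID Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended ID algorithm of Shpitser, Richardson and Robins decides whether a counterfactual distribution $p(Y(a))$ is identified in a causal model with hidden variables, where the outcomes may include natural values of the treatments. In this paper we prove its soundness and completeness directly from the definition of the model. Every failure of the algorithm is explained by one construction, in which a model without confounding is perturbed on two nested sets of vertices. The two resulting models have the same strictly positive observed distribution, use the given state spaces, and disagree on the query itself.
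\end{abstract}

\section{Introduction}

Since \citet{pearl95} introduced the {\it do}-calculus, a central question about causal graphs has been which intervention distributions can be recovered from observational data when some variables are hidden. The ID algorithm, which originates with \citet{tian02}, answers it: \citet{sp06} and \citet{hv06} proved that the algorithm fails only on queries that are not identified. \citet{srr22} recast the algorithm as a sequence of vertex splittings in a Single World Intervention Graph (SWIG). Their \emph{extended} algorithm applies to $p(Y(a))$ when the outcomes $Y$ overlap the treatments $A$, and their Theorem 1 states that it too is complete.

Their proof is a reduction to earlier theorems. With the help of results of \citet{rers23}, a failure of the algorithm is turned into a graphical structure called a hedge. The hedge theorem of \citet{sp06} then supplies two models that agree on the observed data and disagree on the query.

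The difficulty lies in producing these two models. The simplest construction we know of is the bit parity construction of \citet{sp06,sp08}. Its core is short, but it leaves three further tasks. First, parity models give probability zero to some observations, and must be modified to be positive.\footnote{This is not a formality. \citet{kivva22} showed that requiring positivity invalidates a published completeness proof for a more general identification problem.} Second, the models disagree on the roots of the hedge, which need not be outcomes, so the disagreement must be carried down the graph to $Y$. Third, natural values of treatments need their own argument. \citet{sp09} duplicate the treatment and pass to a product state space, while \citet{correa21}, who consider general counterfactual events, prove separate results for margins and for conflicting values. The other classical route to completeness, that of \citet{hv08}, occupies an article of 46 pages.

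In this paper we give a construction that handles all three tasks in one calculation. We describe a causal model by a kernel $K(x\mid z)$, the distribution of the natural values $x$ when every observed variable is set to $z$. The data reveal only the diagonal $x=z$. Starting from a positive model without confounding, we can add to $K$ a product of zero-sum functions over any bidirected-connected set. A failure of the algorithm provides two nested sets of this kind, and we write down two products that agree on the diagonal factor by factor. Their contributions to the query tend to $1$ and $0$ respectively. The same kernel gives short proofs of the district factorization and the splitting formula, so the argument uses no separation criterion, calculus or earlier identification result.

Several ingredients are borrowed. The margins of $K$ are two-argument versions of the factors of \citet{tian02}, and are instances of the counterfactual factors of \citet{correa21}. Our nested sets are a variant of the hedge. Independent signs on bidirected edges come from the parity construction. Perturbation by zero-sum functions on connected sets was used by \citet{evans18} to find the tangent cone of a hidden variable model at the uniform distribution, and Proposition \ref{prop:perturb} is an exact form of that idea. What is new, to our knowledge, is the pair of perturbations in Proposition \ref{prop:pair} and the proof of completeness that results.

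\section{Hidden Variable Models And The Fully Split Kernel}

\subsection{Causal Models And Latent Projections}

Fix a directed acyclic graph (DAG) on $V\cup H$, with $V$ observed and $H$ hidden, and fix a topological order. Each $j\in V$ has a given finite state space $\X_j$ with $n_j\ge 2$ elements. Hidden state spaces are finite and otherwise unrestricted. Every vertex has a one-step-ahead counterfactual for each assignment to its parents in the DAG. For $C\subseteq V$ and $c\in\X_C$, the variable $V_j(c)$ is defined by recursive substitution: parents in $C$ receive their values in $c$, and any other parent $i$ receives $V_i(c)$. For $j\in C$ this is the natural value of $j$, which need not equal $c_j$. We abbreviate $V_Y(a)$ to $Y(a)$.

The \emph{FFRCISTG model} of \citet{robins86} assumes that, for each single assignment to $V\cup H$, the corresponding one-step-ahead counterfactuals are mutually independent. The \emph{NPSEM-IE} is the submodel in which every variable is a function of its parents and its own error term, the errors being independent. A quantity is \emph{identified} in a model if it takes the same value in any two members of the model that share a strictly positive observed distribution $p(V)$.

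For $j\in V$, let $H_j$ be the set of hidden vertices having a directed path to $j$ with no observed intermediate vertex. The \emph{latent projection} $\G$ has vertex set $V$. It has an edge $i\to j$ if the DAG has a directed path from $i$ to $j$ with no observed intermediate vertex, and an edge $i\leftrightarrow j$ if $i\ne j$ and $H_i\cap H_j\neq\emptyset$.\footnote{This agrees with the usual definition by paths: from the last vertex of $H_i\cap H_j$, the two paths to $i$ and $j$ share only their starting point.} We write $\pa(j)$ for the parents of $j$ in $\G$, and $\pa(R)=\bigcup_{j\in R}\pa(j)$, a set that may intersect $R$. A nonempty set $R$ is \emph{connected} if the bidirected edges of the induced subgraph $\G_R$ connect it. The \emph{districts} of $\G_R$ are the maximal connected subsets of $R$. Finally, $R$ is \emph{$C$-ancestral} if $\pa(R)\setminus C\subseteq R$.

\subsection{The Fully Split Kernel}

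For $R\subseteq V$ and $x,z\in\X_V$, define
\[
K_R(x\mid z)\equiv p\bigl(V_R(z)=x_R\bigr),\qquad K\equiv K_V .
\]
Thus $K$ is the distribution attached to the SWIG in which all observed vertices are split \citep{rr13}. Given $c\in\X_C$, let $x^c$ be the vector obtained from $x$ by overwriting $x_C$ with $c$.

\begin{prop}\label{prop:kernel}
Under the FFRCISTG model:
\begin{enumerate}
\item[(a)] $K_R(x\mid z)$ depends on $z$ only through $z_{\pa(R)}$;
\item[(b)] if $R$ is $C$-ancestral, then $p(V_R(c)=x_R)=K_R(x\mid x^c)$;
\item[(c)] if $R$ and $R'$ are disjoint and no bidirected edge joins them, then $K_{R\cup R'}=K_RK_{R'}$.
\end{enumerate}
\end{prop}

In particular, the observed distribution is $K(x\mid x)$, and the distribution of $V(a)$ is $K(x\mid x^a)$.

\begin{proof}
Substituting out the hidden variables shows that $z\mapsto V_j(z)$ is a random function of $z_{\pa(j)}$ alone, which gives (a). If $R$ is $C$-ancestral, recursive substitution says that $V_R(c)$ is the unique solution $x_R$ of the triangular system $x_j=V_j(x^c)$, $j\in R$. This gives (b).

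For (c), put $H_R=\bigcup_{j\in R}H_j$. This set contains every hidden parent of a vertex in $R\cup H_R$. For such a vertex $i$ and $h\in\X_{H_R}$, let $V_i(z,h)$ be the one-step-ahead counterfactual with parents set according to $(z,h)$. Summing over the values of $V_{H_R}(z)$, and using recursive substitution and independence, we get
\[
K_R(x\mid z)=\sum_{h\in\X_{H_R}}\ \prod_{i\in H_R}p\bigl(V_i(z,h)=h_i\bigr)\prod_{j\in R}p\bigl(V_j(z,h)=x_j\bigr).
\]
Under the hypothesis of (c), $H_R$ and $H_{R'}$ are disjoint, so the sum for $R\cup R'$ is the product of the sums for $R$ and $R'$.
\end{proof}

\section{Identification By Splitting}

\subsection{The Splitting Operation}

The algorithm passes through distributions $p(V_R(c))$ with $R\cup C=V$. Here $C$ is the set of vertices split so far, and $R$ is the set whose random halves have not been marginalized. The random part of the corresponding SWIG is $\G_R$ with the directed edges out of $C$ deleted; call it $\G(R,C)$. A vertex $k\in R\setminus C$ is \emph{splittable} if none of its proper descendants in $\G(R,C)$ belongs to its district. The next result is Proposition 5 of \citet{srr22}, which we derive from Proposition \ref{prop:kernel}.

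\begin{prop}\label{prop:split}
Let $k$ be splittable in $\G(R,C)$, with district $T$ and Markov blanket $M=(T\cup(\pa(T)\setminus C))\setminus\{k\}$. If the distribution $P$ of $V_R(c)$ is positive, then for every $c_k\in\X_k$,
\begin{equation}\label{eq:split}
p\bigl(V_R(c,c_k)=x_R\bigr)=P(x_{R\setminus k},c_k)\,\frac{P(x_k\mid x_M)}{P(c_k\mid x_M)}\;>\;0 .
\end{equation}
\end{prop}

\begin{proof}
By (a) and (b), the ratio $\rho=K_T(x\mid x^c)/K_{T\setminus k}(x\mid x^c)$ is a positive function of $(x_k,x_M)$. As $k\notin\pa(T)$, neither of its terms involves the $k$th coordinate after the bar. Applying (c) to separate $W\setminus T$ from $T$ and from $T\setminus k$, we obtain
\begin{equation}\label{eq:rho}
K_W(x\mid z)=\rho(x_k,x_M)\,K_{W\setminus k}(x\mid z)
\end{equation}
whenever $T\subseteq W\subseteq R$ and $z$ agrees with $x^c$ outside coordinate $k$.

First take $z=x^c$, and let $W$ be $R$ without the proper descendants of $k$ in $\G(R,C)$. Then $W\supseteq T$, and both $W$ and $W\setminus k$ are $C$-ancestral. By (b), equation (\ref{eq:rho}) reads $\rho=P(x_k\mid x_{W\setminus k})$. Since $M\subseteq W\setminus k$, it follows that $\rho=P(x_k\mid x_M)$.

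Now take $W=R$ and $z=x^{(c,c_k)}$. The left side of (\ref{eq:rho}) is $p(V_R(c,c_k)=x_R)$. Replacing $x_k$ by $c_k$ turns it into $P(x_{R\setminus k},c_k)$ and leaves $K_{R\setminus k}(x\mid z)$ unchanged. Dividing the two equations gives (\ref{eq:split}).
\end{proof}

\subsection{The Algorithm And Its Soundness}\label{sec:alg}

Fix $A,Y\subseteq V$, which may overlap, and $a\in\X_A$. Let $Y^*$ be the smallest $A$-ancestral set containing $Y$. It indexes the random ancestors of $Y(a)$ in the SWIG, so $Y(a)$ is ancestral there exactly when $Y=Y^*$. With $D$ ranging over the districts of $\G_{Y^*}$, parts (b), (c) and again (b) of Proposition \ref{prop:kernel} give
\begin{equation}\label{eq:factor}
p\bigl(Y^*(a)=x_{Y^*}\bigr)=\prod_D K_D(x\mid x^a)=\prod_D p\bigl(V_D(a,x_{\pa(D)\setminus(D\cup A)})=x_D\bigr).
\end{equation}

A \emph{valid sequence} for $D$ starts from $(R,C)=(V,\emptyset)$ and processes the vertices of $A\cup(V\setminus D)$ one at a time. Each must be splittable when its turn comes. It is then added to $C$, and it is removed from $R$ unless it lies in $D$. The extended ID algorithm \emph{succeeds} if every district of $\G_{Y^*}$ has a valid sequence.

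If $p(V)$ is positive, Proposition \ref{prop:split} shows inductively that every distribution along a valid sequence is positive and is a function of $p(V)$. The last one has $R=D$ and $C=A\cup(V\setminus D)$, and for $c=(x^a)_C$ it equals $K_D(x\mid x^a)$. Hence, when the algorithm succeeds, $p(Y(a))$ is identified as a margin of (\ref{eq:factor}).

\subsection{Obstructions}

An \emph{obstruction} for $(Y,A)$ is a triple $(S,F,k)$, where $S\subset F$ are connected sets and
\begin{equation}\label{eq:obs}
S\subseteq Y^*,\qquad F\setminus S\subseteq\pa(F),\qquad k\in A\cap(F\setminus S).
\end{equation}
In words, a connected set of ancestors of the outcomes can be enlarged, remaining connected, so that every added vertex has a child in the enlarged set and some added vertex is a treatment.\footnote{Unlike in a hedge, $S$ may contain treatments, and its paths to $Y$ may end at the natural value of $k$. The first case in the proof of Proposition \ref{prop:obs} is the familiar extraction of a hedge from a set that cannot be reduced further; see \citet{shpitser23}.}

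\begin{prop}\label{prop:obs}
If some district $D$ of $\G_{Y^*}$ has no valid sequence, then there is an obstruction for $(Y,A)$.
\end{prop}

\begin{proof}
Split and remove vertices outside $D$ for as long as this is possible. Let $R\supseteq D$ be the set that remains, so that the current graph is $\G_R$.

Suppose $R\ne D$. No vertex of $R\setminus D$ is splittable, so each has a child in $R$. The last vertex of any district of $\G_R$ is splittable, so every district meets the connected set $D$, and $R$ is connected. Since $D$ is a maximal connected subset of $Y^*$, the set $R\setminus Y^*$ is nonempty. Its last vertex $k$ has a child in $R$, which must lie in $Y^*$. As $Y^*$ is $A$-ancestral, $k\in A$. Thus $(D,R,k)$ is an obstruction.

Suppose $R=D$. Some $k\in A\cap D$ has a child in $D$, for otherwise splitting the vertices of $A\cap D$ in any order would complete a valid sequence. Let $S$ be the district of that child in $\G_{D\setminus k}$. Since $D$ is connected, so is $S\cup\{k\}$, and $(S,S\cup\{k\},k)$ is an obstruction.
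\end{proof}

\section{Non-Identification By Perturbation}

\subsection{Perturbing A Connected Set}

For each $j\in V$, let $q_j(\cdot\mid z)$ be a positive distribution on $\X_j$ depending only on $z_{\pa(j)}$. The product $Q=\prod_{j\in V}q_j(x_j\mid z)$ is the kernel of a model without confounding.

\begin{prop}\label{prop:perturb}
Let $T$ be connected. For $j\in T$, let $g_j(x_j\mid z)$ be a real function that sums to zero over $x_j$ and depends on $z$ only through $z_{\pa(T)}$. Put
\[
\Delta_T(x\mid z)=\prod_{j\in T}g_j(x_j\mid z)\prod_{j\in V\setminus T}q_j(x_j\mid z).
\]
Then for all sufficiently small $t>0$, the function $Q+t\Delta_T$ is positive and is the kernel $K$ of an NPSEM-IE on the given DAG.
\end{prop}

Note that $g_j$ may depend on the parents of \emph{any} vertex of $T$. In particular, it may depend on $z_j$ if $j$ has a child in $T$.

\begin{proof}
Take independent uniform signs $U_{e,w}\in\{-1,1\}$, one for each bidirected edge $e$ of $\G_T$ and each $w\in\X_{\pa(T)}$. Given the signs, draw the variables $V_j(z)$ independently, from $q_j$ if $j\notin T$, and from
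\begin{equation}\label{eq:local}
q_j(x_j\mid z)+t^{1/|T|}\sum_{w}\ind{w_{\pa(j)}=z_{\pa(j)}}\;g_j(x_j\mid w)\prod_{e\ni j}U_{e,w}
\end{equation}
if $j\in T$. For small $t$ this is a positive distribution.

Multiply the expressions (\ref{eq:local}) over $j\in T$ and average over the signs. In each term of the expansion, every vertex selects either $q_j$ or an index $w$. If one end of an edge $e$ selects $w$ and the other end does not, then $U_{e,w}$ occurs exactly once and the term has mean zero. As $T$ is connected, only terms in which all vertices make the same selection survive. If all select $w$, the signs occur in pairs and the indicators force $w=z_{\pa(T)}$. The average is therefore $\prod_{j\in T}q_j+t\prod_{j\in T}g_j$, so $K=Q+t\Delta_T$.

To realize this scheme on the given DAG, include the signs of each edge $i\leftrightarrow j$ in the error term of one vertex of $H_i\cap H_j$. Let the value of each hidden variable be the list of its parents' values and its own error. Then an observed vertex $j$ can read $z_{\pa(j)}$ and its incident signs from its parents in the DAG, and it uses its own error to make the draw.
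\end{proof}

\subsection{Two Models With The Same Observed Distribution}

\begin{prop}\label{prop:pair}
Let $(S,F,k)$ be an obstruction for $(Y,A)$, and let $y\in\X_Y$. If $k\in Y$, assume that $n_k\ge3$ and $y_k\ne a_k$. Then $p(Y(a)=y)$ is not identified under the NPSEM-IE.
\end{prop}

\begin{proof}
Label each $\X_j$ by the integers modulo $n_j$ so that $y=0$ and, if $k\in Y$, so that $a_k=2$. Let $o_j(z)=0$ if $z_i=0$ for all $i\in\pa(j)\setminus A$, and let $o_j(z)=1$ otherwise. For $0\le\eta\le1$ define
\begin{align*}
q_j(x_j\mid z)&=(1-\eta)\,\ind{x_j=o_j(z)}+\eta/n_j, && j\in V,\\
g_j(x_j\mid z)&=q_j(x_j\mid z)-\ind{x_j=1}, && j\in S,\\
g_j(x_j\mid z)&=q_j(z_j\mid z)\,\bigl(\ind{x_j=z_j}-\ind{x_j=z_j+1}\bigr), && j\in F\setminus S.
\end{align*}
Each $g_j$ sums to zero over $x_j$. It depends on $z$ only through $z_{\pa(j)}$ and, when $j\in F\setminus S\subseteq\pa(F)$, through $z_j$. Hence for each $\eta>0$ and all small $t>0$, Proposition \ref{prop:perturb} gives two models with positive kernels
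\[
Q+t\Delta_S\qquad\text{and}\qquad Q+t\Delta_F .
\]
When $x=z$ we have $g_j=q_j$ for every $j\in F\setminus S$, so $\Delta_S(x\mid x)=\Delta_F(x\mid x)$. The models thus have the same observed distribution. Their values of $p(Y(a)=0)$ differ by $t(L_S-L_F)$, where
\[
L_T=\sum_{x:\,x_Y=0}\Delta_T(x\mid x^a).
\]
These sums are polynomials in $\eta$ and do not involve $t$. It therefore suffices to show that they differ at $\eta=0$, since we can then choose first $\eta>0$ and then $t>0$ small enough. So let $\eta=0$.

\emph{We have $L_F=0$.} If $k\notin Y$, then $x_k$ is summed over. Because $k\in A$, it occurs only as the first argument of $g_k$, and the sum vanishes. If $k\in Y$, then $g_k(\cdot\mid x^a)$ contains the factor $q_k(2\mid x^a)=0$.

\emph{We have $L_S=1$.} Consider a nonzero term. At any vertex $j$ with $x_j=0$, whether or not $j\in S$, the factor is $q_j(0\mid x^a)=\ind{o_j(x^a)=0}$. So the set $\{j:x_j=0\}$ is $A$-ancestral. It contains $Y$, hence $Y^*$, hence $S$. The term therefore equals $Q(x\mid x^a)$, which vanishes unless $x=0$, as the factor at the first nonzero coordinate shows. The term $x=0$ equals $1$.
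\end{proof}

\begin{exa}
Let $\G$ have edges $1\to2$ and $1\leftrightarrow2$, with $A=\{1\}$ and $Y=\{2\}$. The obstruction is $(\{2\},\{1,2\},1)$, and $q_1,q_2,g_2$ do not depend on $z$. Both models have observed distribution $q_1(x_1)\{q_2(x_2)+tg_2(x_2)\}$. The distribution of $Y(a)$ is $q_2+tg_2$ in the first model and $q_2$ in the second.
\end{exa}

\subsection{Completeness}

\begin{thm}\label{thm:main}
Let $A,Y\subseteq V$ and $a\in\X_A$. The factorization (\ref{eq:factor}) holds under the FFRCISTG model. If $Y=Y^*$, or if every variable in $A\cap Y$ has at least three states, then the following are equivalent:
\begin{enumerate}
\item[(i)] every district of $\G_{Y^*}$ has a valid sequence;
\item[(ii)] $p(Y(a))$ is identified under the FFRCISTG model;
\item[(iii)] $p(Y(a))$ is identified under the NPSEM-IE;
\item[(iv)] there is no obstruction for $(Y,A)$.
\end{enumerate}
\end{thm}

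\begin{proof}
Section \ref{sec:alg} established (\ref{eq:factor}) and (i)$\Rightarrow$(ii). Inclusion of the models gives (ii)$\Rightarrow$(iii), and Proposition \ref{prop:obs} gives (iv)$\Rightarrow$(i). For (iii)$\Rightarrow$(iv), let $(S,F,k)$ be an obstruction. If $Y=Y^*$, then $S\subseteq Y\setminus\{k\}$, so the triple is also an obstruction for $(Y\setminus\{k\},A)$. By Proposition \ref{prop:pair}, a margin of $p(Y(a))$ is not identified. Under the other hypothesis, Proposition \ref{prop:pair} applies to $Y$ itself.
\end{proof}

The case $Y=Y^*$ contains Theorem 1 of \citet{srr22}, for every choice of observed state spaces and every DAG with latent projection $\G$. The other case gives completeness for arbitrary outcome sets, as asserted in their Section 4.3, and for $A\cap Y=\emptyset$ it is the completeness of the original ID algorithm. The condition on three states is no restriction if identification is required to hold for all finite state spaces. For fixed state spaces it cannot be dropped; the Appendix gives an example and the exact criterion.

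\section{Conclusion}

Completeness of the extended ID algorithm comes down to one observation. If a vertex has a child in a connected set, then its conditional distribution can be imitated, on the diagonal $x=z$, by a zero-sum function that the hidden variables of that set can generate. The data therefore cannot tell whether such a vertex takes part in a perturbation, although an intervention on it can. We have considered only joint distributions $p(Y(a))$, and have not addressed the separate result of \citet{srr22} on conditional distributions.

\begin{thebibliography}{99}

\bibitem[Correa et~al.(2021)]{correa21}
J.~D. Correa, S.~Lee, and E.~Bareinboim.
Nested counterfactual identification from arbitrary surrogate experiments.
\emph{Advances in Neural Information Processing Systems}, 34:6856--6867, 2021.

\bibitem[Evans(2018)]{evans18}
R.~J. Evans.
Margins of discrete Bayesian networks.
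\emph{Annals of Statistics}, 46:2623--2656, 2018.

\bibitem[Huang and Valtorta(2006)]{hv06}
Y.~Huang and M.~Valtorta.
Pearl's calculus of intervention is complete.
In \emph{Uncertainty in Artificial Intelligence}, pages 217--224, 2006.

\bibitem[Huang and Valtorta(2008)]{hv08}
Y.~Huang and M.~Valtorta.
On the completeness of an identifiability algorithm for semi-Markovian models.
\emph{Annals of Mathematics and Artificial Intelligence}, 54:363--408, 2008.

\bibitem[Kivva et~al.(2022)]{kivva22}
Y.~Kivva, E.~Mokhtarian, J.~Etesami, and N.~Kiyavash.
Revisiting the general identifiability problem.
In \emph{Uncertainty in Artificial Intelligence}, pages 1022--1030, 2022.

\bibitem[Pearl(1995)]{pearl95}
J.~Pearl.
Causal diagrams for empirical research.
\emph{Biometrika}, 82:669--688, 1995.

\bibitem[Richardson and Robins(2013)]{rr13}
T.~S. Richardson and J.~M. Robins.
Single world intervention graphs (SWIGs): A unification of the counterfactual and graphical approaches to causality.
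Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

\bibitem[Richardson et~al.(2023)]{rers23}
T.~S. Richardson, R.~J. Evans, J.~M. Robins, and I.~Shpitser.
Nested Markov properties for acyclic directed mixed graphs.
\emph{Annals of Statistics}, 51:334--361, 2023.

\bibitem[Robins(1986)]{robins86}
J.~M. Robins.
A new approach to causal inference in mortality studies with a sustained exposure period: application to control of the healthy worker survivor effect.
\emph{Mathematical Modelling}, 7:1393--1512, 1986.

\bibitem[Shpitser(2023)]{shpitser23}
I.~Shpitser.
When does the ID algorithm fail?
arXiv:2307.03750, 2023.

\bibitem[Shpitser and Pearl(2006)]{sp06}
I.~Shpitser and J.~Pearl.
Identification of joint interventional distributions in recursive semi-Markovian causal models.
In \emph{National Conference on Artificial Intelligence}, pages 1219--1226, 2006.

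\bibitem[Shpitser and Pearl(2008)]{sp08}
I.~Shpitser and J.~Pearl.
Complete identification methods for the causal hierarchy.
\emph{Journal of Machine Learning Research}, 9:1941--1979, 2008.

\bibitem[Shpitser and Pearl(2009)]{sp09}
I.~Shpitser and J.~Pearl.
Effects of treatment on the treated: Identification and generalization.
In \emph{Uncertainty in Artificial Intelligence}, 2009. arXiv:1205.2615.

\bibitem[Shpitser et~al.(2022)]{srr22}
I.~Shpitser, T.~S. Richardson, and J.~M. Robins.
Multivariate counterfactual systems and causal graphical models.
In \emph{Probabilistic and Causal Inference: The Works of Judea Pearl}, pages 813--852, 2022.
Results are numbered as in arXiv:2008.06017.

\bibitem[Tian and Pearl(2002)]{tian02}
J.~Tian and J.~Pearl.
On the testable implications of causal models with hidden variables.
In \emph{Uncertainty in Artificial Intelligence}, pages 519--527, 2002.

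\end{thebibliography}

\section{Appendix}

\subsection{Binary Treatments Among The Outcomes}

Nothing in this appendix is needed for Theorem \ref{thm:main}. We consider the case that it leaves open, in which $Y\ne Y^*$ and some variable in $A\cap Y$ is known to be binary. The following example combines a graph and an identity that both appear in \citet{sp09}.

\begin{exa}
Let $\G$ have edges $1\to2\to3\to4$ and $3\leftrightarrow1\leftrightarrow4$, with $A=\{3\}$ and $Y=\{3,4\}$. Then $Y^*=V$ and $(\{1,4\},\{1,3,4\},3)$ is an obstruction. By Theorem \ref{thm:main} applied to $Y^*$, the algorithm fails and $p(Y^*(a))$ is not identified. However, $p(V_4(a))$ is identified by the valid sequence $2,1,3$. Consistency gives $p(V_3=a,V_4(a)=v)=p(V_3=a,V_4=v)$, and so
\[
p(V_3\ne a,\,V_4(a)=v)=p(V_4(a)=v)-p(V_3=a,\,V_4=v).
\]
If $V_3$ is binary, these identities determine $p(Y(a))$.
\end{exa}

Subtraction of this kind accounts for every exception.

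\begin{cor}
Let $B$ be the set of binary variables in $A\cap Y$, and for $E\subseteq B$ put $Y_E=(Y\setminus B)\cup E$. Under either causal model, $p(Y(a))$ is identified if and only if none of the pairs $(Y_E,A\setminus E)$ has an obstruction.
\end{cor}

\begin{proof}
By inclusion and exclusion, $p(Y(a))$ determines and is determined by the numbers
\[
m_E(y)=p\bigl(V_{Y\setminus B}(a)=y,\ V_E(a)=a_E\bigr),\qquad E\subseteq B,\quad y\in\X_{Y\setminus B}.
\]
Let $a'=a_{A\setminus E}$. Since $x^a=x^{a'}$ whenever $x_E=a_E$, Proposition \ref{prop:kernel}(b) with $R=V$ gives $m_E(y)=p(Y_E(a')=(y,a_E))$. If $(Y_E,A\setminus E)$ has no obstruction, this number is identified, by Proposition \ref{prop:obs} and Section \ref{sec:alg}. If it has an obstruction $(S,F,k)$, then either $k\notin Y_E$, or $k\in (A\cap Y)\setminus B$ and so $n_k\ge3$. Choose any $y$, with $y_k\ne a_k$ in the latter case. By Proposition \ref{prop:pair}, $m_E(y)$ is not identified.
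\end{proof}

\end{document}
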